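# Maximum Deviation of Location Estimators at Nearly Unimodal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux showed that an affine equivariant estimator of univariate location with breakdown point α has a worst-case sensitivity to one replaced observation of at least 1/(1−2α). His worst samples consist of two point masses. We ask how much of this conflict between breakdown and stability remains when the good observations are close to forming a single cluster. Closeness is measured by the dip of the sample, so no probability model is needed. For every α ≤ 1/2 and every bound on the dip, the infimum of the asymptotic sensitivity is found exactly. As the dip tends to zero it becomes 1/(1−α²), which is only 4/3 at the maximal breakdown point. It is infinite only if α = 1/2 and the dip is unrestricted. In the unimodal limit, no monotone estimator with a positive breakdown point is optimal; in particular the trimmed mean is not. In the same limit we also obtain the minimax deviation for every fixed fraction of contaminants below 1/2.

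**Key words:** Breakdown point, Dip, Location estimator, Maximum deviation, Sensitivity, Unimodality.

**AMS subject classifications:** 62F35, 62G35

## 1 Introduction

A robust summary of a data set should withstand many gross errors. It should also move very little when a single observation is changed. Rousseeuw (1994) pointed out that these demands conflict, and Croux (1996) measured the conflict exactly for univariate location. Croux's lower bound comes from samples in which the good observations are split between two points. But a location estimate is usually wanted for good data that form one cluster. This paper determines how the price of a high breakdown point depends on the distance of the good data from unimodality.

All estimators $T_n:\mathbb R^n\to\mathbb R$ are symmetric in their arguments and satisfy $T_n(aX+b)=aT_n(X)+b$ for all real $a,b$. Write $N_m(X)$ for the samples that result from replacing at most $m$ points of $X$. We say that $T_n$ *tolerates* $r$ contaminants if it is bounded on $N_r(X)$ for every $X$. If $r_n$ is the largest such number, the sequence $T=\{T_n\}$ has breakdown point $\varepsilon^*(T)=\liminf r_n/n\le 1/2$ (see Donoho and Huber 1983).

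A distribution function $U$ is *unimodal* with mode $M$ if it is convex on $(-\infty,M)$ and concave on $[M,\infty)$. A jump at $M$ is allowed. The *dip* of Hartigan and Hartigan (1985) is
$$\operatorname{dip}(F)=\inf\{\|F-U\|_\infty;\ U\text{ unimodal}\},$$
and $\operatorname{dip}(X)$ is the dip of the empirical distribution function $F_X$. The dip is affine invariant and lies between 0 and 1/4. The value 1/4 is taken at two equal point masses.

**Definition:** For $\delta>0$,
$$\mathrm{MDC}_\delta(m,T_n)=\sup\left\{|T_n(X)-T_n(X')|;\ X\subset[-\tfrac12,\tfrac12],\ \operatorname{dip}(X)\le\delta,\ X'\in N_m(X)\right\}.$$

The contaminants are arbitrary. If $\operatorname{dip}(X)\le\delta$ and $X$ lies in an interval of length $R>0$, the estimate moves by at most $R\,\mathrm{MDC}_\delta(m,T_n)$. Put
$$\gamma_\delta(T)=\limsup_n\, n\,\mathrm{MDC}_\delta(1,T_n),\qquad \mathrm{AMDC}_\delta(\varepsilon,T)=\limsup_n \mathrm{MDC}_\delta(\lfloor\varepsilon n\rfloor,T_n).$$
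The *unimodal limits* $\gamma_0$ and $\mathrm{AMDC}_0$ are obtained by letting $\delta\downarrow0$.

For $\delta=1/4$ these are Croux's maximum deviation curve, sensitivity and asymptotic curve. He proved that $\varepsilon^*(T)=\alpha>0$ implies $\gamma_{1/4}(T)\ge1/(1-2\alpha)$, with equality for the $\alpha$-trimmed mean. He also showed that the smallest $\mathrm{MDC}_{1/4}(m,T_n)$ is $1/(\lceil n/m\rceil-2)$ for $m<n/2$. The same constant occurs in the approximate agreement problem of Dolev et al. (1986).

Recent work on finite-sample stability takes other directions. Chakraborty, Luo and Barber (2026) study minimax risk under stability constraints. Iverson et al. (2026) bound the sensitivity of accurate estimators at Gaussian samples. Ke and Avella Medina (2026) study the deviation of M-estimators at a given sample. We know of no earlier exact trade-off under a shape restriction.

To state our main result, define for $0\le\beta\le1/2$ and $0\le\kappa\le1$
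$$H(s)=\min(s,\kappa)+\min(1-s,\kappa),\qquad c(\beta,\kappa)=2\int_0^{1/2}H\big(\max\{\beta,(1-\beta)x\}\big)\,dx. \tag{1.1}$$
The function $c$ is continuous, and positive when $\kappa>0$. We prove that, for all $0\le\alpha\le1/2$ and $0\le\delta\le1/4$,
$$\inf\{\gamma_\delta(T);\ \varepsilon^*(T)\ge\alpha\}=\Gamma(\alpha,\delta):=\frac1{c(2\delta,\,1-\alpha-2\delta)}. \tag{1.2}$$
The two extreme cases are
$$\Gamma(\alpha,\tfrac14)=\frac1{1-2\alpha}\qquad\text{and}\qquad\Gamma(\alpha,0)=\frac1{1-\alpha^2}.$$

Section 2 proves the lower bound in (1.2). Section 3 constructs estimators that approach it. Section 4 treats a fixed fraction of contaminants in the unimodal limit. Section 5 compares classical estimators with the bound.

## 2 A Lower Bound for the Maximum Deviation

We use the *exact fit property*: if $T_n$ tolerates $r$ contaminants and at least $n-r$ points of $Y$ are zero, then $T_n(Y)=0$. Indeed, all multiples of $Y$ belong to $N_r(\{0,\dots,0\})$.

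As in Croux's Lemma 1, the proof adds up deviations along a chain of samples. Here the chain must have a small dip throughout, and the bound benefits from its shrinking range.

**Theorem 1.** *Let $T_n$ tolerate $r<n/2$ contaminants. For $0\le\delta\le1/4$ and $1\le m\le n$,*
$$\mathrm{MDC}_{\delta+1/n}(m,T_n)\ \ge\ \frac{m}{n\,c(2\delta,\,1-r/n-2\delta)+2m+2}. \tag{2.1}$$

**Proof:** Put $\beta=2\delta$, $\kappa=1-r/n-\beta$ and $v(x)=\max\{\beta,(1-\beta)x\}$. Consider the distribution on $[0,1]$ with survival function
$$S^*(x)=1-v(x)\quad(0\le x<\tfrac12),\qquad S^*(x)=v(1-x)\quad(\tfrac12\le x<1).$$
It is symmetric about 1/2 and has $S^*(0)=1-\beta$. With $\ell(x)=(1-\beta)(1-x)$, the two branches equal $\min(1-\beta,\ell+\beta)$ and $\max(\beta,\ell)$. Hence
$$\ell\le S^*\le\ell+\beta\quad\text{on }[0,1). \tag{2.2}$$

Let $X^0$ consist of the quantiles of orders $(i-1/2)/n$, taking midpoints where a quantile is not unique. Its survival function $S_0$ is within $1/n$ of $S^*$, and $T_n(X^0)=1/2$ by symmetry.

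Obtain $X^{j+1}$ from $X^j$ by moving the $m$ largest points to 0. On $[0,\infty)$ the survival function of $X^j$ is $(S_0-jm/n)_+$. By (2.2), and since $\ell\le0$ on $[1,\infty)$, it is within $\delta+1/n$ of $(\ell+\delta-jm/n)_+$. The latter belongs to a mixture of a point mass at 0 and a uniform distribution starting at 0, which is unimodal. So $\operatorname{dip}(X^j)\le\delta+1/n$ for all $j$.

Let $J$ be the first index for which $X^J$ has at most $r$ nonzero points. Then $T_n(X^J)=0$. Writing $R_j=\max X^j$, we get
$$\tfrac12\le \mathrm{MDC}_{\delta+1/n}(m,T_n)\sum_{j<J}R_j. \tag{2.3}$$
Now $R_j$ is the length of $\{x\in[0,1);\ S_0(x)>jm/n\}$. Moreover $j<J$ implies $jm/n<S_0(0)-r/n\le\kappa+1/n$. Counting for each $x$ the indices that contribute gives
$$\sum_{j<J}R_j\le\int_0^1\left(1+\frac{n\min(S^*(x),\kappa)+1}{m}\right)dx=\frac{n\,c(\beta,\kappa)/2+m+1}{m}.$$
Together with (2.3) this proves (2.1). □

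**Corollary 1:** *If $\varepsilon^*(T)\ge\alpha$, then $\gamma_\delta(T)\ge\Gamma(\alpha,\delta)$ for $0\le\delta\le1/4$.*

For $\delta>0$, apply (2.1) with $m=1$, with $\delta-1/n$ in place of $\delta$, and with $r/n\to\alpha$. The case $\delta=0$ follows by continuity.

## 3 Breakdown Point versus Maximum Deviation

The estimator that approaches the bound is an L-estimator, pulled towards the mode when a short interval holds many observations. Fix $0\le\alpha\le1/2$, $0\le\delta<1/4$ and a tuning constant $\tau>0$ with $2\delta+6\tau<1/2$. Throughout this section
$$\beta=2\delta+4\tau,\qquad\kappa=1-\alpha-\beta-2\tau>0,\qquad c=c(\beta,\kappa).$$

We begin with the weights. The function $H$ is symmetric about 1/2, and on $(0,1/2)$ it satisfies $0\le H'(s)\le 1\{s<\kappa\}$ almost everywhere. Put $h=(1-\beta)/2$ and $v_1=\max(\beta,h)$. By (1.1), $c$ is the average of $H(\max(\beta,y))$ over $0\le y\le h$. Therefore
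$$\kappa=H(0)\le H(\beta)\le c\le H(v_1)\le H(\tfrac12). \tag{3.1}$$
Define
$$g(s)=\begin{cases}\tfrac12\,(H(s)-c)_+&0\le s\le\tfrac12,\\[2pt] \min\{H(s)-c,\ \tfrac12(H(s)-c)\}&\tfrac12\le s\le1,\end{cases}\qquad\quad W(s)=\min(s,\kappa)-g(s).$$
Then $g(s)+g(1-s)=H(s)-c$. It follows that
$$W(0)=0,\qquad W(s)+W(1-s)=c,\qquad 0\le W'\le1.$$
Thus $L(F)=c^{-1}\int_0^1F^{-1}\,dW$ is an affine equivariant L-functional. With $S=1-F$, for every real $A$,
$$c\,(L(F)-A)=\int_A^\infty W(S(x))\,dx-\int_{-\infty}^AW(F(x))\,dx. \tag{3.2}$$
The weights were chosen for the following inequality.

**Lemma 1.** *Let $S:[A,\infty)\to[0,1-\beta]$ be measurable and vanish for large $x$. Suppose that $\ell\le S\le\ell+\beta$ for a continuous, convex, nonincreasing function $\ell$. Then*
$$\int_A^\infty W(S(x))\,dx\le\int_A^\infty\min(S(x),\kappa)\,dx.$$

**Proof:** We have to show that $\int_A^\infty g(S(x))\,dx\ge0$. By (3.1), $g$ has two properties.

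(a) It vanishes on $[0,\beta]$, is nondecreasing on $[0,1/2]$ and is nonincreasing on $[1/2,1]$. So its minimum over an interval is taken at an endpoint.

(b) For $s\le1/2$ we have $g(1-s)\le g(s)$, with equality at $s=v_1$.

Put $u(y)=\min(y+\beta,1-\beta)$ and
$$\psi(y)=0\quad(y<0),\qquad \psi(y)=g(y)\quad(0\le y\le h),\qquad\psi(y)=g(u(y))\quad(h<y\le1-\beta).$$
We claim that
$$g(s)\ge\psi(y)\quad\text{whenever}\quad\max(y,0)\le s\le u(y). \tag{3.3}$$
If $y<0$, then $s\le\beta$ and $g(s)=0$. If $0\le y\le h$, then $y\le s\le u(h)=1-v_1$. Since $g(1-v_1)=g(v_1)\ge g(y)$, property (a) gives (3.3). If $y>h$, then $u(y)\ge1/2$ and
$$1-u(y)\le\max(y,\beta)\le\max(s,\beta)\le u(y).$$
As $g(s)=g(\max(s,\beta))$, properties (a) and (b) give (3.3) again.

Next let $K(z)=\int_0^z\psi(y)\,dy$. Substituting $1-\beta-y$ for $y$ on $(h,1-\beta]$ yields
$$K(1-\beta)=\int_0^h\big\{g(\max(y,\beta))+g(1-\max(y,\beta))\big\}\,dy=\int_0^h\big\{H(\max(y,\beta))-c\big\}\,dy=0.$$
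By (a), $K$ is nondecreasing on $[0,h]$ and concave on $[h,1-\beta]$. Hence $K\ge0$ on $[0,1-\beta]$.

In view of (3.3) it suffices to prove $\int_A^\infty\psi(\ell(x))\,dx\ge0$. This is trivial if $\ell(A)\le0$. Otherwise $\ell$ decreases strictly from $\ell(A)\le1-\beta$ to 0 on a bounded interval. Its inverse is continuous and convex on $[0,\ell(A)]$, with derivative $-\rho$, where $\rho$ is nonnegative and nonincreasing. Each set $\{\rho>t\}$ is an interval from 0 to some $z_t\le1-\beta$. Thus
$$\int_A^\infty\psi(\ell(x))\,dx=\int_0^{\ell(A)}\psi(y)\rho(y)\,dy=\int_0^\infty K(z_t)\,dt\ge0.\qquad\square$$

Let $F$ be an empirical distribution. Call an interval $I=[a,b]$, $a\le b$, *heavy* if $F(I)\ge\beta+\tau$. Put
$$A_I=b+\frac{b-a}{\tau},\qquad P_I(F)=A_I+\frac1c\int_{A_I}^\infty\min\big\{S(x),\ \kappa,\ (1-\alpha-F(I))_+\big\}\,dx.$$
The estimator $T_n^\tau$ is computed as follows.

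1. Delete the $p=\lfloor\tau n\rfloor$ smallest and the $p$ largest observations. Let $F$ be the empirical distribution of the rest.
2. Compute the upper limit $P(F)=\inf\{P_I(F);\ I\text{ heavy}\}$. Compute the lower limit $Q(F)=-P(F^-)$, where $F^-$ is the reflection of $F$ about 0.
3. If $Q(F)\le P(F)$, return the point of $[Q(F),P(F)]$ nearest to $L(F)$. Otherwise return the median of $F$.

This estimator is affine equivariant. Since $\kappa\le c$, shrinking $I$ without losing mass cannot increase $P_I$. So only intervals whose endpoints are observations need to be examined.

Taking an infimum of stable upper limits follows McShane's (1934) extension of Lipschitz functions. The bound $A_I$ for the mode, used below, is of the kind found in distribution-free confidence intervals for a mode (Edelman 1990, Paul and Kuchibhotla 2025).

**Lemma 2.** *If $\operatorname{dip}(F)<\beta/2$, then $Q(F)\le P(F)$. Moreover, $P_I(F)\ge L(F)$ for every heavy interval with $F(I)\le\beta+2\tau$.*

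**Proof:** Take a unimodal $U$, with mode $M$, such that $\|F-U\|_\infty\le\beta/2$. A heavy interval has $U(I)\ge\tau$. If $M>b$, then $a<b$, and by convexity the slope of $U$ on $(b,M)$ is at least $\tau/(b-a)$. Hence $M\le A_I$ in all cases. This gives $M\le P(F)$, and by reflection $Q(F)\le M$.

On $[A_I,\infty)$ the function $\ell=1-U-\beta/2$ is continuous, convex and nonincreasing. There we also have $\ell\le S\le\ell+\beta$ and $S\le1-F(I)\le1-\beta$. By (3.2) and Lemma 1,
$$L(F)\le A_I+\frac1c\int_{A_I}^\infty\min(S(x),\kappa)\,dx.$$
If $F(I)\le\beta+2\tau$, then $1-\alpha-F(I)\ge\kappa$, so the right hand side equals $P_I(F)$. □

**Theorem 2.** *(i) If $r\le\alpha n$ and $r<n/2$, then $\mathrm{MDC}_{1/4}(r,T_n^\tau)\le1+2/\tau$. In particular $\varepsilon^*(T^\tau)\ge\alpha$.*

*(ii) For $1\le m\le\tau(1-2\tau)n$,*
$$\mathrm{MDC}_{\delta+\tau/2}(m,T_n^\tau)\le\frac{m}{(1-2\tau)\,n\;c(2\delta+4\tau,\ 1-\alpha-2\delta-6\tau)}. \tag{3.4}$$

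**Proof:** (i) Let $X\subset I=[-1/2,1/2]$ and $X'\in N_r(X)$, and let $F$ be obtained from $X'$ in step 1. The mass of $F$ outside $I$ is at most $(r-p)_+/(n-2p)\le r/n$. So $I$ contains the median of $F$, and $F(I)\ge1-\alpha$. The interval $I$ is then heavy and $P_I(F)=A_I$. Therefore $P(F)\le1/2+1/\tau$, and likewise $Q(F)\ge-1/2-1/\tau$. In both cases of step 3 we get $|T_n^\tau(X')|\le1/2+1/\tau$. This applies also to $X'=X$, which proves (i).

(ii) Let $X\subset[-1/2,1/2]$ have dip at most $\delta+\tau/2$, and let $X'\in N_m(X)$. Denote the two trimmed distributions by $F$ and $G$, in either order. Since $m\le p$, both are carried by $[-1/2,1/2]$. Replacing one observation changes at most one element of the trimmed sample. So for every set $B$,
$$|F(B)-G(B)|\le e:=\frac m{n-2p}\le\tau. \tag{3.5}$$

Trimming turns $F_X$ into $\varphi\circ F_X$, where $\varphi(y)=\min\{1,(ny-p)_+/(n-2p)\}$. This operation preserves unimodality, since it restricts a distribution to an interval of quantiles. Also $\varphi$ has Lipschitz constant at most $1/(1-2\tau)$. Using $m/n<\tau$ and $\beta\le1/2$, we see that the dips of $F$ and $G$ are at most
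$$\frac{\delta+\tau/2+m/n}{1-2\tau}<\frac\beta2.$$
Thus Lemma 2 applies to both.

Put $\Delta=e/c$. From (3.2), (3.5) and $0\le W'\le1$ we obtain $|L(F)-L(G)|\le\Delta$. If $I$ is heavy for $F$, then $A_I\ge-1/2$. The integrands in $P_I(F)$ and $P_I(G)$ differ by at most $e$ and vanish beyond 1/2. Hence also $|P_I(F)-P_I(G)|\le\Delta$.

By Lemma 2, a heavy interval with $P_I(F)<L(F)$ has $F(I)>\beta+2\tau$. By (3.5) it is heavy for $G$ too. Taking the infimum over such intervals shows that
$$P(F)<L(F)\quad\Longrightarrow\quad P(G)\le P(F)+\Delta. \tag{3.6}$$
Consequently the values of $\min(P,L)$ at $F$ and $G$ differ by at most $\Delta$. By reflection the same holds for $\max(Q,L)$.

Write $\Theta$ for the value returned in step 3. If $P(F)<L(F)$, then (3.6) gives
$$\Theta(G)\le P(G)\le P(F)+\Delta=\Theta(F)+\Delta.$$
If $P(F)\ge L(F)$, then
$$\Theta(G)\le\max(Q(G),L(G))\le\max(Q(F),L(F))+\Delta=\Theta(F)+\Delta.$$
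Interchanging $F$ and $G$ and using $n-2p\ge(1-2\tau)n$ proves (3.4). □

**Corollary 2:** *Equality (1.2) holds for all $0\le\alpha\le1/2$ and $0\le\delta\le1/4$. The infimum is attained when $\delta>0$.*

For $\delta<1/4$, combine Corollary 1 with Theorem 2 and let $\tau\downarrow0$. If also $\delta>0$, the choice $\tau=n^{-1/2}$ for large $n$ attains the infimum. For $\delta=1/4$ and $\alpha<1/2$, delete $r=\max(1,\lfloor\alpha n\rfloor)$ points at each end and average the rest. One replacement moves this trimmed mean by at most $1/(n-2r)$. In the remaining case both sides of (1.2) are infinite.

Evaluating (1.1) gives, for example,
$$\frac1{\Gamma(\alpha,\delta)}=1-\frac{\alpha^2+4\alpha\delta}{1-2\delta}\qquad\text{for }\alpha+3\delta\le\tfrac12.$$
At the maximal breakdown point it gives
$$\Gamma(\tfrac12,\delta)=\frac{4-8\delta}{3-16\delta+32\delta^2}\quad(\delta\le\tfrac18),\qquad\Gamma(\tfrac12,\delta)=\frac1{1-4\delta}\quad(\delta\ge\tfrac18).$$
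So a 50% breakdown point forces an infinite sensitivity only when the dip is allowed to approach its largest possible value.

*Table 1: Values of $\Gamma(\alpha,\delta)$. The last column is Croux's bound.*

| | δ = 0 | 0.05 | 0.125 | 0.2 | 0.25 |
|---|---|---|---|---|---|
| α = 1/4 | 1.07 | 1.14 | 1.30 | 1.43 | 2 |
| α = 1/2 | 1.33 | 1.58 | 2 | 5 | ∞ |

**Corollary 3:** *For each $\eta>0$ there is an estimator with maximal breakdown point that has the following property. Under independent sampling from any unimodal distribution, almost surely for all large $n$, no replacement of one observation moves the estimate by more than $(4/3+\eta)/n$ times the sample range.*

Take $\alpha=1/2$, $\delta=0$ and a small $\tau$ in Theorem 2. The Glivenko–Cantelli theorem gives $\operatorname{dip}(X)\le\tau/2$ eventually.

**Remark:** The purpose of $T^\tau$ is to show that the bound is sharp. Its breakdown guarantee holds at all samples, but the constant in Theorem 2(i) grows as $\tau\downarrow0$. Nothing beyond that constant is claimed at samples with dip above $\delta+\tau/2$.

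## 4 The Minimax Deviation Curve in the Unimodal Limit

We now replace a fixed fraction $0<\varepsilon<1/2$ of the data. Put $k=\lceil1/\varepsilon\rceil-1\ge2$, so that $k\varepsilon<1\le(k+1)\varepsilon$. Without a restriction on the dip, Croux's lower bound is the staircase $1/(k-1)$.

In the unimodal limit the answer is continuous in $\varepsilon$. It is attained by an L-estimator. With $m=\lfloor\varepsilon n\rfloor$, define
$$V_n^\varepsilon=\frac1{k(k-1)}\sum_{j=1}^{k-1}(k-j)\big(x_{(jm+1)}+x_{(n-jm)}\big).$$
Like the estimators of Dolev et al. (1986) and Croux (1996), it uses every $m$th order statistic, but here the weights decrease linearly.

**Lemma 3.** *Let $q$ be the quantile function of a unimodal distribution with bounded support, extended continuously to $[0,1]$. Let $\omega\ge0$ satisfy $\int_0^a\omega\le Ba$ and $\int_{1-a}^1\omega\le Ba$ for all $0\le a\le1$. Then $\int_0^1\omega\,dq\le B\,(q(1)-q(0))$.*

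**Proof:** The function $q$ is continuous, first concave and then convex. So it is absolutely continuous. Up to a null set, each set $\{q'>t\}$ is the disjoint union of an initial and a final subinterval of $[0,1]$. The integral of $\omega$ over this set is at most $B$ times its length. Now integrate over $t>0$. □

We pass from samples to Lemma 3 by compactness. Any sequence of samples in $[-1/2,1/2]$ with $n\to\infty$ and dip tending to 0 has a weakly convergent subsequence. The limit is a weak limit of unimodal distributions, and hence is unimodal (Dharmadhikari and Joag-Dev 1988, Chapter 1). Its quantile function $q$ is continuous, so along the subsequence
$$x_{(i)}\to q(u)\quad\text{whenever}\quad i/n\to u\in(0,1). \tag{4.1}$$

For lower bounds we use the samples $Z^j$, consisting of $n-j$ zeros and the points $1,2,\dots,j$. Each $Z^j$ lies in $[0,j]$ and has dip at most $1/n$.

**Theorem 3.** *For $0<\varepsilon<1/2$,*
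$$\min_T\mathrm{AMDC}_0(\varepsilon,T)=\mathrm{AMDC}_0(\varepsilon,V^\varepsilon)=\frac{2k-1/\varepsilon}{k(k-1)}. \tag{4.2}$$

**Proof:** Denote the right hand side by $B$. For infinitely many $n$ we have $km<n\le(k+1)m$. For such $n$ put $D=2km-n+1$. Let $Y$ consist of $n-km$ zeros, the points $1,\dots,D-1$, and $n-km$ copies of $D$. By symmetry $T_n(Y)=D/2$. Since $(k-1)m\le D-1$, each sample in the chain
$$Z^0,\ Z^m,\ Z^{2m},\ \dots,\ Z^{(k-1)m},\ Y$$
arises from its predecessor by $m$ replacements.

We may assume that $\mathrm{MDC}_{1/n}(m,T_n)$ is finite. Then $T_n(Z^m)=0$, because all multiples of $Z^m$ lie in $N_m(Z^0)$. The sample $Y$ occurs only as a contaminated sample, so its dip is irrelevant. Hence
$$\frac D2\le\mathrm{MDC}_{1/n}(m,T_n)\sum_{j=1}^{k-1}jm.$$
Letting $n\to\infty$ gives $\mathrm{AMDC}_0(\varepsilon,T)\ge B$.

For the upper bound it suffices, by reflection, to consider upward deviations. If $X'\in N_m(X)$, then $x'_{(i)}\le x_{(i+m)}$ for $i\le n-m$. Therefore
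$$k(k-1)\{V_n^\varepsilon(X')-V_n^\varepsilon(X)\}\le\sum_{j=1}^{k-1}(k-j)\big\{x_{(jm+m+1)}-x_{(jm+1)}+x_{(n-jm+m)}-x_{(n-jm)}\big\}.$$
Take samples with $n\to\infty$ and dip tending to 0 whose deviations tend to $\mathrm{AMDC}_0(\varepsilon,V^\varepsilon)$. By (4.1) and $x_{(n)}\le1/2$,
$$k(k-1)\,\mathrm{AMDC}_0(\varepsilon,V^\varepsilon)\le\int_0^1\omega\,dq+(k-1)\big(\tfrac12-q(1)\big), \tag{4.3}$$
where
$$\omega(u)=\sum_{j=1}^{k-1}(k-j)\big[1\{j\varepsilon<u<(j+1)\varepsilon\}+1\{1-j\varepsilon<u<1-(j-1)\varepsilon\}\big].$$

Put $d=(k+1)\varepsilon-1\in[0,\varepsilon)$ and $E=\bigcup_{j=2}^k(j\varepsilon-d,j\varepsilon)$. Apart from finitely many points, $\omega$ equals 0 on $(0,\varepsilon)$, equals $k$ on $E$, and equals $k-1$ elsewhere. Each component of $E$ is preceded and followed in $(0,1)$ by a gap of length at least $\varepsilon-d$. So $E$ fills at most a fraction $d/\varepsilon$ of any initial or final subinterval.

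Lemma 3 therefore applies with the constant $k-1+d/\varepsilon=2k-1/\varepsilon$. This constant is at least $k-1$, so the right hand side of (4.3) is at most $(2k-1/\varepsilon)(1/2-q(0))\le2k-1/\varepsilon$. □

The curve (4.2) equals $\varepsilon/(1-\varepsilon)$ when $1/\varepsilon$ is an integer, and is linear in $1/\varepsilon$ in between. For $\varepsilon=1/4$ the minimax deviation falls from 1/2 to 1/3. The estimator $V^{1/4}$ is then a sample version of the average of the three quartiles.

## 5 Examples

**Example 1:** Call an estimator *monotone* if increasing an observation never decreases it. This class contains all L-estimators with nonnegative weights and the Hodges–Lehmann estimator. Without a restriction on the dip it contains an optimal estimator, the trimmed mean. In the unimodal limit it contains none with a positive breakdown point.

**Proposition 1.** *If every $T_n$ is monotone and $\varepsilon^*(T)\ge\alpha>0$, then*
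$$\gamma_0(T)\ge\frac2{1+\sqrt{1-4\alpha^2}}>\frac1{1-\alpha^2}.$$

**Proof:** Let $T_n$ tolerate $r$ contaminants, with $r/n\to\alpha$, and take $r<j\le n$. The sample $Z^j$ dominates the symmetric sample $\{j-n+1,\dots,j\}$. Also $T_n(Z^r)=0$ by the exact fit property. Hence
$$j-\frac{n-1}2\le T_n(Z^j)\le\mathrm{MDC}_{1/n}(1,T_n)\sum_{i=r}^{j-1}i.$$
Letting $j/n\to s\in(\alpha,1]$ gives $\gamma_0(T)\ge(2s-1)/(s^2-\alpha^2)$. As $s$ decreases to $s_0=(1+\sqrt{1-4\alpha^2})/2$, this tends to $1/s_0$. Finally, $s_0=1-\alpha^2/s_0<1-\alpha^2$. □

**Example 2:** For L-estimators the loss is larger. It is of first order in $\alpha$, whereas the unavoidable loss in the unimodal limit is of second order.

**Proposition 2.** *Let $T$ be an L-estimator with nonnegative weights and $\varepsilon^*(T)\ge\alpha>0$. If $\alpha<1/2$, then $\gamma_0(T)\ge1/(1-\alpha)$, with equality for the $\alpha$-trimmed mean. If $\alpha=1/2$, then $\gamma_0(T)=\infty$.*

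**Proof:** The weights of the $r$ smallest and $r$ largest order statistics vanish, where $r/n\to\alpha$. Passing from $Z^{n-r-1}$ to $Z^{n-r}$ raises every order statistic of rank above $r$ by 1. Thus $\mathrm{MDC}_{1/n}(1,T_n)\ge1/(n-r-1)$, which gives the lower bound.

One replacement raises the trimmed mean by at most $(x_{(n-r+1)}-x_{(r+1)})/(n-2r)$. Apply (4.1) and Lemma 3 with $\omega=1_{(\alpha,1-\alpha)}/(1-2\alpha)$ and $B=1/(1-\alpha)$. This gives the equality.

If $\alpha=1/2$, then $n-2r=o(n)$, and some rank $i<n$ has weight at least $1/(n-2r)$. Fix $0<\delta\le1/8$. In the sample $\{1,\dots,n\}$, shift all points above rank $i$ to the right by $\delta n$. For large $n$ the result has dip at most $2\delta$ and range at most $2n$. Replace its smallest point by a very large one. No order statistic decreases, and the $i$th increases by at least $\delta n$. So $n\,\mathrm{MDC}_{2\delta}(1,T_n)\ge n\delta/(2(n-2r))\to\infty$. □

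For a 40% breakdown point, the trimmed mean has sensitivity 5 over all samples and 1.67 in the unimodal limit. In that limit no monotone estimator gets below 1.25, while the estimators of Section 3 come arbitrarily close to the optimum $25/21\approx1.19$.
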